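# Liner fleet deployment and speed optimization with few technologies and arbitrarily many ship types

Claude

*Autonomous unpublished manuscript*

Ships that share a liner route must keep one schedule, even if sulfur and carbon regulations give them different preferred speeds. Known exact methods for the resulting deployment problem have running-time bounds that are exponential in the number of ship types. Once individual fuel efficiencies are recorded, however, every ship is its own type. This paper removes the exponential dependence under three assumptions: the number of emission reduction technologies is fixed, the number of ships per route is bounded, and ships of one technology differ only in fixed cost and by a multiplicative fuel factor. If the number of ships on each route is prescribed, the problem is solvable in time polynomial in the input length and the number of digits of accuracy. If these numbers are decisions, the problem is strongly NP-hard even with one technology and no regulation. It can nevertheless be solved to absolute error $\varepsilon U$ in time $2^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ times a polynomial. Here $U$ bounds the fuel and carbon cost difference between two ships of one technology on a single round trip, so the error does not grow with the network or the fleet. When routes may also carry charges that depend on their number of ships, the power of $1/\varepsilon$ in the exponent is optimal under the Exponential Time Hypothesis.

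*Key words:* Fleet deployment; speed optimization; heterogeneous fleets; additive approximation scheme; computational complexity

## 1. Introduction

A liner company may operate traditional ships, scrubber-equipped ships, and ships powered by liquefied natural gas or methanol. Emission Control Areas (ECAs) and the European Union Emissions Trading System make the cost of a mile depend on the technology and on where the mile is sailed. Each technology therefore prefers its own division of sailing time among the legs of a route, while a weekly service has only one schedule.

Zhuge et al. (2026) formulate the joint choice of deployment and schedule for such a fleet. They identify the growth in deployment plans with the number of ship types as a central obstacle. For $|I|$ types, they show that some optimal solution mixes types on at most $|I|-1$ routes. Their algorithm enumerates the plans on those routes and treats the others by Benders decomposition. Their experiments use three types, one per technology.

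Technologies are indeed few, but ships with the same technology differ in age, hull condition and charter rate. If each ship has its own fuel coefficient and fixed cost, the bound $|I|-1$ no longer limits the enumeration. Grouping similar ships restores a small number of types, but it can introduce an error on every route. This paper asks whether the problem can be solved without such grouping and without an error that accumulates over the network.

Let there be $J$ technologies and at most $\Delta$ ships per route. Every ship has its own fixed cost and multiplicative fuel factor. The paper makes three contributions.

First, for fixed $J$ and $\Delta$, the problem is solvable in polynomial time, to any number of digits, when the number of ships on each route is prescribed (Theorem 1). Ship selection, technology mix and all speeds remain decisions. The technologies rank the routes in unrelated orders. An exchange argument shows that these orders can still be scanned together while only a bounded number of routes are remembered.

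Second, for fixed $J$ and $\Delta$, the full problem admits an approximation scheme with absolute error (Theorem 2). The error over the whole network is any desired fraction of the cost difference between two ships on one round trip. An ingredient is a counterpart of the mixed-route bound that does not involve the number of types (Proposition 3).

Third, these results have matching limits (Theorem 3). Choosing the number of ships per route is strongly NP-hard already for $J=1$ and $\Delta=7$. With route charges, the exponent in Theorem 2 is essentially optimal under the Exponential Time Hypothesis (ETH). If $J$ is unbounded, even the problem with prescribed numbers is NP-hard.

These are complexity results. The constants are large, and no claim about practical running time is made. Section 2 reviews related work, and Section 3 states the model. Section 4 develops the algorithms, Section 5 gives the lower bounds, and Section 6 concludes. All proofs appear in the Electronic Companion after the references.

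## 2. Literature review

Three lines of work are relevant: liner deployment with speed decisions, optimization with few linking constraints, and additive approximation.

Wang and Meng (2012) optimize speeds over a liner network. Wang and Wang (2016) give a polynomial-time algorithm for sharing identical ships among routes. Zhen et al. (2020) add green technology adoption and use a heuristic. Wang and Wang (2021) model individually different ships on a single route, together with capacity and sequencing decisions that are not considered here. The closest work is Zhuge et al. (2026), whose model is the starting point of this paper.

Routes interact through one availability constraint per ship type. Dynamic programming over the numbers of ships used, and block-structured integer programming (Hemmecke et al. 2013), are therefore efficient for few types. Their bounds are exponential in the number of types. Convexification has an error bound proportional to the number of linking constraints (Aubin and Ekeland 1976, Udell and Boyd 2016), which here is the size of the fleet.

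Buchem et al. (2021) introduce additive approximation schemes and obtain them for load balancing on identical machines. Their relaxation keeps integer counts for groups of similar jobs and assigns individual jobs fractionally. Section 4.2 borrows this idea. Mixed-integer programs with few integer variables are used for approximation by Jansen (2010), and rounding after sorting is in the spirit of Shmoys and Tardos (1993). Proposition 3 combines classical cycle cancelling with the parametrization of monotone sets due to Minty (1962). The satisfiability gadget behind Theorem 3 is adapted from graph balancing (Ebenlendr et al. 2014).

**Table 1. Guarantees for deployment and speed optimization over many routes**

| Study | Fleet | Ships per route | Guarantee |
|---|---|---|---|
| Wang and Wang (2016) | Identical ships | Decision | Polynomial time |
| Zhuge et al. (2026) | Several types | Decision | Exact, with enumeration exponential in the number of types |
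| Theorem 1 | Fixed $J$, individual factors and fixed costs | Prescribed, bounded | Polynomial time to any number of digits |
| Theorem 2 | Fixed $J$, individual factors and fixed costs | Decision, bounded | Absolute error $\varepsilon U$ in time $f(\varepsilon)$ times a polynomial |

## 3. Model formulation

Each route is a round trip with weekly frequency. Its *size* is the number of ships deployed on it, which equals its duration in weeks.

**Sets and parameters**

| Symbol | Meaning |
|---|---|
| $R$, $L_r$, $S$ | Routes, legs of route $r$, and ships |
| $j(s)\in\{1,\dots,J\}$ | Technology of ship $s$ |
| $a_s>0$ | Fuel factor: ship $s$ burns $a_sv^b$ per mile at speed $v$, for a fixed rational $b>1$ |
| $f_s\ge0$ | Weekly fixed cost of ship $s$, paid if it is deployed |
| $c_j^E$, $c_j^N$ | Positive fuel prices of technology $j$ within and outside ECAs |
| $c^{\rm car}_{jrl}\ge0$ | Carbon cost per unit of fuel on leg $l$ of route $r$ |
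| $d^E_{rl}$, $d^N_{rl}$ | Distances within and outside ECAs |
| $T$, $T_r$, $V^{\max}$ | Length of a week, port time of route $r$, and maximum speed |
| $\Delta$ | Maximum size of a route |
| $\kappa_{rn}\ge0$ | Optional weekly charge for running route $r$ with $n$ ships, such as cargo inventory cost |

A ship may divide the time $t$ allowed for a leg between its two parts. Per unit of fuel factor, the cost of the leg is

$$C_{jrl}(t)=\min\Big\{\sum_{Z\in\{E,N\}}(c_j^Z+c^{\rm car}_{jrl})\frac{(d^Z_{rl})^{b+1}}{(t^Z)^b}\;:\;t^E+t^N=t,\ t^Z\ge \frac{d^Z_{rl}}{V^{\max}}\Big\},$$

where a term with zero distance is zero. For a schedule $t=(t_l)_{l\in L_r}$, put $C_{jr}(t)=\sum_lC_{jrl}(t_l)$.

The decisions are pairwise disjoint sets $S_r\subseteq S$ and schedules $t_r$:

$$[\mathrm{M1}]\quad\min\sum_{r\in R}\Big[\kappa_{r|S_r|}+\sum_{s\in S_r}\Big(f_s+\frac{a_sC_{j(s)r}(t_r)}{|S_r|}\Big)\Big]\tag{1}$$

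subject to

$$1\le|S_r|\le\Delta,\qquad \sum_{l\in L_r}t_{rl}+T_r=T|S_r|,\qquad t_{rl}\ge\frac{d^E_{rl}+d^N_{rl}}{V^{\max}},\qquad\forall r\in R,\ l\in L_r.\tag{2}$$

With $\kappa=0$, this is the model of Zhuge et al. (2026) with one type per ship, the factor $a_s$ absorbed into that type's prices, and the bound $\Delta$ added. Conversely, each of their instances is obtained by regarding every type as a technology. The bound $\Delta$ may be an operating rule or any valid bound on optimal sizes. In the deployments that they report, no route has more than nine ships.

The version with *prescribed sizes* also requires $|S_r|=n_r$ for given $n_r\le\Delta$. All data are rational. Feasibility is checked by counting the ships needed at maximum speed, and the algorithms assume that it holds.

The unit of absolute error is any given rational $U>0$ such that

$$U\ge|a_s-a_{s'}|\,C_{jr}(t)\tag{3}$$

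for all ships $s,s'$ of the same technology $j$, all routes $r$ and all feasible schedules $t$. It suffices to check (3) at maximum speed. Thus $U$ concerns one round trip, and involves neither fixed costs nor differences between technologies. The input length, including $U$, is denoted by $\langle I\rangle$.

Multiplying the factors of a technology by a constant and dividing its prices by that constant changes nothing. In Section 4 we therefore assume that

$$\text{the factors of technology $j$ lie in an interval }[\underline a_j,\underline a_j+1],\quad\text{and}\quad C_{jr}(t)\le U.\tag{4}$$

## 4. Solution method

We first reduce the schedules to a finite set and establish two structural properties. We then construct a linear model with few integer variables. The two algorithms follow.

### 4.1. Model properties

#### 4.1.1. Candidate schedules for each route

Suppose that route $r$ is restricted to a finite set $\mathcal T_r$ of feasible schedules. Each $t\in\mathcal T_r$ has a size $n_t$ and, for each technology, a rational *burden* $g_{tj}$ with

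$$0\le g_{tj}\le C_{jr}(t)/n_t\le U/n_t.\tag{5}$$

The finite model chooses $t_r\in\mathcal T_r$ and disjoint sets $S_r$ with $|S_r|=n_{t_r}$:

$$[\mathrm{M2}]\quad\min\sum_{r\in R}\Big[\kappa_{r|S_r|}+\sum_{s\in S_r}\big(f_s+a_sg_{t_r,j(s)}\big)\Big].$$

When sizes are prescribed, $\mathcal T_r$ contains only schedules of size $n_r$.

**Proposition 1.** *For $\eta>0$, an instance of [M2] can be constructed in time $\langle I\rangle^{O(\Delta)}(\log(2+1/\eta))^{O(1)}$ such that $\mathrm{Opt}_{[\mathrm{M2}]}\le\mathrm{Opt}_{[\mathrm{M1}]}+\eta/2$, and every solution of [M2] costs at most $\eta/2$ more when evaluated in [M1]. This holds with or without prescribed sizes.*

The proof is in EC.1.

#### 4.1.2. Open routes under prescribed sizes

Let $P=\sum_r|\mathcal T_r|$, with schedules of different routes regarded as distinct. For each technology $j$, sort all $P$ schedules by nondecreasing $g_{tj}$, and let $\rho_j(t)$ be the position of $t$. A *front* is a vector $k\in\{0,\dots,P\}^J$ that records how far each order has been scanned.

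Route $r$ is *reached* at $k$ if $\rho_j(t)\le k_j$ for some $j$ and some $t\in\mathcal T_r$. This depends on the front alone. Given a solution, a ship $s\in S_r$ is *behind* the front if $\rho_{j(s)}(t_r)\le k_{j(s)}$, and *ahead* otherwise. A route is *open* if it is reached and has a ship ahead.

**Proposition 2.** *Let $B=J(\Delta+1)^{2J}$. With prescribed sizes, [M2] has an optimal solution and a sequence of fronts from $(0,\dots,0)$ to $(P,\dots,P)$, each obtained from the previous one by adding one to a coordinate, such that at most $JB$ routes are open at every front.*

The proof is in EC.2. If advancing any of the orders risked opening too many routes, ships could be exchanged so that each moved ship took an earlier position in its own order.

#### 4.1.3. Mixed routes in the network

Call a route *mixed* if its ships belong to more than one technology.

**Proposition 3.** *For every integer $h\ge0$, [M2] has a solution with at most $J2^h$ mixed routes and cost at most $\mathrm{Opt}_{[\mathrm{M2}]}+4J\Delta U2^{-h}$.*

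The proof is in EC.3. Neither bound depends on the number of routes or ship types. Exchanging ships at distance $\delta$ in a suitable coordinate costs $O(\delta^2)$, and only $O(1/\delta)$ routes need exchanges at that distance.

### 4.2. Model linearization

Fix a rational $\varepsilon\in(0,1]$. Let $h$ be the least integer with $2^h\ge16J\Delta/\varepsilon$, and put

$$K=J2^h,\qquad M=\lceil4J\Delta^2/\varepsilon\rceil.$$

**Mixed routes.** Partition each interval $[\underline a_j,\underline a_j+1]$ into $\lceil4K/\varepsilon\rceil$ equal *bands*. A band $\beta$ has a technology $j(\beta)$ and an upper endpoint $\bar a_\beta$, and every ship belongs to one band. A *template* is a nonempty multiset of at most $\Delta$ bands. Given a list $\Pi=(\pi_i)$ of at most $K$ templates, define

$$\gamma_{ri}=\kappa_{r|\pi_i|}+\min\Big\{\sum_{\beta\in\pi_i}\bar a_\beta\, g_{t,j(\beta)}:t\in\mathcal T_r,\ n_t=|\pi_i|\Big\}.$$

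Pairs $(r,i)$ with no such schedule are omitted. Let $D_\beta$ be the total multiplicity of $\beta$ in $\Pi$.

**Other routes.** An *option* of route $r$ is a pair $o=(t,j)$ with $t\in\mathcal T_r$. It has size $n_o=n_t$, burden $g_o=g_{tj}$ and charge $\kappa_o=\kappa_{rn_t}$. Let $O_r$ be the set of options of $r$. Partition $[0,U]$ into $M$ equal intervals. A *class* consists of all options, over all routes, with a given technology, size and burden interval. The burdens themselves are not rounded.

**Variables.** The variable $x_o$ selects option $o$, and $y_{ri}$ gives template $\pi_i$ to route $r$. The variable $v_{so}$ assigns ship $s$ to an option of its technology, and $w_s$ reserves it for a template. All four are continuous and nonnegative. Only the class counts $m_c$ are integer.

$$[\mathrm{M3}(\Pi)]\quad\min\ \sum_o\kappa_ox_o+\sum_{s,o}(f_s+a_sg_o)v_{so}+\sum_{r,i}\gamma_{ri}y_{ri}+\sum_sf_sw_s$$

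subject to

$$\sum_{o\in O_r}x_o+\sum_iy_{ri}=1\ \ \forall r,\qquad\sum_ry_{ri}=1\ \ \forall i,\tag{6}$$

$$\sum_sv_{so}=n_ox_o\ \ \forall o,\qquad\sum_{s\in\beta}w_s=D_\beta\ \ \forall\beta,\qquad\sum_ov_{so}+w_s\le1\ \ \forall s,\tag{7}$$

$$\sum_{o\in c}x_o=m_c\in\mathbb Z\qquad\text{for every class }c.\tag{8}$$

There are at most $J\Delta M$ integer variables, whatever the sizes of the fleet and network.

**Proposition 4.** *For some list $\Pi$ of at most $K$ templates, the optimal value of [M3($\Pi$)] is at most $\mathrm{Opt}_{[\mathrm{M2}]}+\varepsilon U/2$.*

**Proposition 5.** *Every feasible solution of [M3($\Pi$)] can be converted in polynomial time into a feasible solution of [M2] that costs at most $\varepsilon U/4$ more.*

The proofs are in EC.4 and EC.5.

### 4.3. Property-based algorithms

#### 4.3.1. Dynamic programming for prescribed sizes

List the ships of each technology by nonincreasing fuel factor. A *state* consists of a front $k$, a pointer into each list, and a memory of at most $JB$ routes. A route in memory is stored with a schedule $t_r$ and a composition $q_r\in\mathbb Z_+^J$ whose entries sum to $n_r$. A transition has four steps.

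1. Choose $j$ with $k_j<P$. Let $t$ be the schedule in position $k_j+1$ of order $j$, and let $r$ be its route.
2. If $r$ is not reached at $k$, choose $t_r$ and $q_r$ and store them.
3. If $r$ is in memory and $t_r=t$, choose $q_{rj}$ ships beyond the pointer in list $j$. Pay $f_s+a_sg_{tj}$ for each, and move the pointer to the last chosen ship, if any.
4. Increase $k_j$ by one. Delete $r$ from memory if it is stored and $\rho_i(t_r)\le k_i$ for all $i$ with $q_{ri}>0$.

The memory limit applies after Step 4. The algorithm finds a cheapest path from the empty initial state to a state with front $(P,\dots,P)$.

**Theorem 1.** *Fix $J$ and $\Delta$, and suppose that sizes are prescribed. The dynamic program solves [M2] exactly in polynomial time. Hence, for any $\eta>0$, a feasible solution of [M1] with cost at most $\mathrm{Opt}_{[\mathrm{M1}]}+\eta$ can be found in time polynomial in $\langle I\rangle$ and $\log(2+1/\eta)$.*

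The proof is in EC.6. The tolerance is needed only because optimal sailing times are generally irrational.

#### 4.3.2. Approximation scheme for the full model

Construct [M2] with $\eta=\varepsilon U/4$. Solve [M3($\Pi$)] for every list of at most $K$ templates, and round the best solution by Proposition 5.

**Theorem 2.** *For every rational $\varepsilon\in(0,1]$, this deterministic algorithm returns a feasible solution of [M1] with cost at most $\mathrm{Opt}_{[\mathrm{M1}]}+\varepsilon U$. Its running time is*

$$(2J\Delta/\varepsilon)^{O(J^2\Delta^3/\varepsilon)}\,\langle I\rangle^{O(\Delta)}.$$

The proof is in EC.7. The solution uses no additional ships and respects every speed limit. For fixed $J$ and $\Delta$ and bounded round-trip costs, the optimum can therefore be approached to within any fixed number of dollars in polynomial time.

## 5. Computational complexity

ETH asserts that 3-SAT requires time exponential in the number of variables. It implies that formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al. 2001).

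**Theorem 3.** *Let $b=2$.*

*(i) Model [M1] is strongly NP-hard with $J=1$, $\Delta=7$, $\kappa=0$, no ECAs and no carbon costs. Unless P = NP, error $\varepsilon U$ cannot be achieved on these instances in time polynomial in $\langle I\rangle$ and $1/\varepsilon$. The same holds without the bound $\Delta$.*

*(ii) Suppose that route charges are allowed, with $J=1$ and $\Delta=7$. Under ETH, for no $\zeta\in(0,1)$ can error $\varepsilon U$ be achieved in time $2^{O((1/\varepsilon)^{1-\zeta})}\langle I\rangle^{O(1)}$.*

*(iii) If $J$ is part of the input, [M1] is NP-hard with $\kappa=0$ and prescribed sizes at most two.*

The proof is in EC.8. Theorem 1 and part (i) locate the difficulty. For fixed $J$ and $\Delta$, individual ships, common schedules and both regulations can be handled together in polynomial time. Hardness enters with the choice of the number of ships on each route.

## 6. Conclusions

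The number of ship types need not govern the complexity of mixed-fleet deployment. With a fixed number of technologies and bounded route sizes, every ship may have its own fuel factor and fixed cost. Prescribed sizes then give a polynomially solvable problem. Free sizes give an NP-hard problem that can still be solved to an arbitrarily small fraction of one round trip's cost difference.

Propositions 2–5 use only the form of [M2]. They therefore also apply to other technology-specific fuel curves and to time windows, provided that the candidate schedules can be computed.

Two questions remain open. The lower bound in Theorem 3(ii) uses route charges, so a smaller exponent may be possible when $\kappa=0$. It is also not settled whether the dependence on $\Delta$ in Theorem 2 can be made polynomial.

## Electronic Companion

### EC.1. Proof of Proposition 1

Fix a route and a set of at most $\Delta$ ships of an admissible size. Choosing the leg times, and their division for each technology, is a convex minimization over a rational polytope. On this polytope the objective is Lipschitz with a constant of polynomial bit length. The ellipsoid method (Grötschel et al. 1988) finds a rational feasible schedule within $\eta/(2|R|)$ of the minimum.

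Let $\mathcal T_r$ contain one such schedule for each of the at most $(|S|+1)^\Delta$ sets. In the same way, compute nonnegative rational numbers $g_{tj}$ that underestimate $C_{jr}(t)/n_t$ by at most $\eta/(2\sum_sa_s)$.

An optimal deployment of [M1], with the schedules computed for its sets, proves the first assertion. The accuracy of the burdens proves the second. □

### EC.2. Proof of Proposition 2

Among the optimal solutions, choose one that minimizes $\sum_r\sum_{s\in S_r}\rho_{j(s)}(t_r)$. At a front $k$, call route $r$ *$j$-movable* in either of the following cases, each of which comes with a move.

- **(A)** All its ships are ahead, and some $t\in\mathcal T_r$ has $\rho_j(t)\le k_j$. The move releases all its ships, switches to $t$, and creates $n_r$ vacancies for technology $j$.
- **(B)** It has a ship ahead, and $\rho_j(t_r)\le k_j$. The move releases that ship, keeps the schedule, and creates one vacancy for technology $j$.

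Each move releases only ships that are ahead and creates equally many vacancies behind the front. Ships that are not released keep their schedule.

Every open route is movable for some technology. If it has a ship of technology $j$ behind the front, case (B) applies with that $j$. Otherwise case (A) applies, because the route is reached.

**Claim.** *If $A=\{j:k_j<P\}$ is nonempty, then some $j\in A$ has fewer than $B$ movable routes.*

Suppose not. For each $j\in A$, fix a move for every $j$-movable route, and record the vector that counts its released ships by technology. There are at most $(\Delta+1)^J$ such vectors. Hence one vector $q^j$ occurs for at least $J(\Delta+1)^J$ routes. Its total $|q^j|$ lies between $1$ and $\Delta$. It is supported on $A$, because only technologies in $A$ can have ships ahead.

Form a directed multigraph on $A$ with $q^j_i$ arcs from $j$ to $i$, and take a strongly connected component that no arc leaves. For $j$ in this component, let $x_j$ be the number of its spanning trees directed toward $j$. Put $x_j=0$ elsewhere. The Markov chain tree theorem (Anantharam and Tsoucas 1989) gives

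$$\sum_{j\in A}x_jq^j_i=x_i|q^i|\qquad\text{for all }i\in A.\tag{9}$$

The vector $x$ is nonzero. Since a tree selects one outgoing arc at each vertex other than its root, $x_j\le\Delta^{J-1}$.

For each $j$, choose $x_j$ routes whose $j$-move has vector $q^j$. At most $J\Delta^{J-1}$ routes are needed in total, so all choices can be distinct. Perform these moves.

By (9), every technology has as many released ships as vacancies. Fill the vacancies with those ships. All route sizes and the set of deployed ships are unchanged. Each released ship of technology $i$ passes from a position greater than $k_i$ to a position at most $k_i$. The cost does not increase, and the sum of positions strictly decreases. This contradiction proves the claim.

Start at the zero front, where no route is movable, and repeatedly advance a coordinate $j$ supplied by the claim. A step affects only the route that owns the newly passed schedule. The number of $j$-movable routes therefore rises by at most one.

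For $i\ne j$, no route becomes $i$-movable, because $k_i$ is unchanged and ships can only pass from ahead to behind. Thus every technology has at most $B$ movable routes throughout, and at most $JB$ routes are open. □

### EC.3. Proof of Proposition 3

Take an optimal solution, and fix its schedules and its set of deployed ships. Let $r(s)$ be the original route of a deployed ship, and put $g_s=g_{t_{r(s)},j(s)}$.

**The cost of an exchange.** The assignment of these ships to routes is optimal for a transportation problem. By duality there are numbers $\mu_r$ and $\lambda_s$ such that

$$e(s,r)=a_sg_{t_r,j(s)}-\mu_r-\lambda_s\ge0,\qquad e(s,r(s))=0.$$

The additional cost of any reassignment that preserves route sizes is the sum of its values $e(s,r)$. Define

$$u_s=\tfrac12\big(a_s-\underline a_{j(s)}+1-g_s/U\big)\in[0,1].$$

For two ships of the same technology, the inequality $xy\le(x+y)^2/4$ gives

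$$e(s',r(s))\le e(s',r(s))+e(s,r(s'))=(a_{s'}-a_s)(g_s-g_{s'})\le U(u_{s'}-u_s)^2.\tag{10}$$

**Exchanges at successive scales.** A *cell of depth $\ell$* consists of the ships of one technology whose values $u_s$ lie in one interval of the dyadic partition of $[0,1]$ into $2^\ell$ parts. Choose $\ell_0\ge h$ with $J2^{\ell_0+1}\ge|R|$, and declare all routes active. Process the depths $\ell=\ell_0,\ell_0-1,\dots,h$, maintaining the following invariant:

> Every ship on an active route shares a cell of the current depth with an original ship of that route.

At depth $\ell$, join each active route to the cells that contain its current ships. Suppose that this bipartite graph has a cycle $r_1,c_1,r_2,c_2,\dots,r_p,c_p,r_1$. Let each $r_i$ pass one of its ships in $c_i$ to $r_{i+1}$, cyclically, and repeat until an edge of the cycle disappears. This preserves route sizes and creates no edge, so the invariant persists. Continue until the graph is a forest.

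Deactivate the routes of degree one, which are not mixed. Root each tree at a cell. Every remaining active route has a child cell, and different routes have different children. Hence at most $J2^\ell$ routes remain active. Since the cells are nested, the invariant holds at the next depth.

**The total cost.** After depth $h$, at most $J2^h$ routes are mixed. At most $J2^{\ell+1}$ routes take part at depth $\ell$. By (10) and the invariant, a route that last takes part at depth $\ell$ contributes at most $\Delta U4^{-\ell}$. The increase in cost is therefore at most

$$\sum_{\ell\ge h}J2^{\ell+1}\Delta U4^{-\ell}=4J\Delta U2^{-h}.\qquad\square$$

### EC.4. Proof of Proposition 4

Proposition 3 gives a solution with at most $K$ mixed routes and cost at most $\mathrm{Opt}_{[\mathrm{M2}]}+\varepsilon U/4$. Let $\Pi$ list the multisets of bands used by its mixed routes. The solution then defines a feasible zero-one choice of $x,y,v,w$ in [M3($\Pi$)].

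Replacing a factor by the upper endpoint of its band raises it by at most $\varepsilon/(4K)$. By (5), this adds at most $\varepsilon U/(4K)$ to each mixed route. All other costs are represented exactly. □

### EC.5. Proof of Proposition 5

Let $(x,y,v,w)$ be feasible, and put $z_s=\sum_ov_{so}$.

**Step 1: A convex expression for the cost.** Let $Z_j=\sum_{j(s)=j}z_s$. For $0\le\nu\le Z_j$, define

$$\Phi_j(\nu)=\min\Big\{\sum_{j(s)=j}a_sz'_s:\ 0\le z'_s\le z_s,\ \sum_{j(s)=j}z'_s=\nu\Big\}.$$

This function is convex and piecewise linear. By (4), its slopes lie in an interval of length one. For a nonnegative option vector $X$, let $H_j(X,\theta)$ be the sum of $n_oX_o$ over the options of technology $j$ with $g_o>\theta$.

Suppose that $X$ requires $Z_j$ ships of technology $j$ in total. Among fractional assignments $v'$ with supplies $z_s$ and demands $n_oX_o$ in this technology,

$$\min\sum_{s,o}a_sg_ov'_{so}=\int_0^U\Phi_j(H_j(X,\theta))\,d\theta.\tag{11}$$

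To see this, write $g_o=\int_0^U\mathbf 1[g_o>\theta]\,d\theta$. For each $\theta$, the options with $g_o>\theta$ receive a total factor of at least $\Phi_j(H_j(X,\theta))$. Assigning the smallest factors to the largest burdens attains all these bounds simultaneously.

Define

$$\Psi(X,Y)=\sum_sf_s(z_s+w_s)+\sum_o\kappa_oX_o+\sum_{r,i}\gamma_{ri}Y_{ri}+\sum_j\int_0^U\Phi_j(H_j(X,\theta))\,d\theta.$$

By (11), $\Psi(x,y)$ is at most the value of the given solution.

**Step 2: An integral polytope.** Sort every class by nonincreasing burden. Let $\mathcal Q$ consist of the nonnegative $(X,Y)$ that satisfy (6) and

$$\Big\lfloor\sum_{o\in A}x_o\Big\rfloor\le\sum_{o\in A}X_o\le\Big\lceil\sum_{o\in A}x_o\Big\rceil\tag{12}$$

for every initial segment $A$ of every class. Then $(x,y)\in\mathcal Q$.

The supports of the route constraints form one laminar family. The supports of the template constraints and of (12) form another. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver 2003, Chapter 41), so $\mathcal Q$ has zero-one vertices. By (8), every point of $\mathcal Q$ has exactly the class counts $m_c$, and hence the totals $Z_j$.

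**Step 3: The cost is nearly linear on $\mathcal Q$.** Fix $j$, and number the burden intervals $p=1,\dots,M$ from left to right. For $p=0,\dots,M$, let $\nu_p$ be the number of ships required by the classes of technology $j$ in intervals after $p$. These numbers are constant on $\mathcal Q$.

For $\theta$ in the interior of interval $p$ and $(X,Y)\in\mathcal Q$, both $H_j(X,\theta)$ and $H_j(x,\theta)$ lie in $[\nu_p,\nu_{p-1}]$. Only the classes in interval $p$ contribute to their difference. In each such class, the options with $g_o>\theta$ form an initial segment. Thus (12) gives

$$|H_j(X,\theta)-H_j(x,\theta)|\le\sum_{n=1}^\Delta n\le\Delta^2.$$

Let $\phi_{jp}$ and $\phi_{jp}+\sigma_{jp}$ be the smallest and largest slopes of $\Phi_j$ restricted to $[\nu_p,\nu_{p-1}]$. Set $\phi_{jp}=\sigma_{jp}=0$ if this range is a point. Then

$$\Phi_j(H_j(X,\theta))-\Phi_j(H_j(x,\theta))\le\phi_{jp}\big(H_j(X,\theta)-H_j(x,\theta)\big)+\sigma_{jp}\Delta^2.$$

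The ranges have disjoint interiors, so convexity gives $\sum_p\sigma_{jp}\le1$. Integrating over intervals of length $U/M$ and summing over $j$ yields

$$\Psi(X,Y)-\Psi(x,y)\le\Lambda(X,Y)-\Lambda(x,y)+J\Delta^2U/M,$$

where $\Lambda$ is the computable linear function

$$\Lambda(X,Y)=\sum_o\kappa_oX_o+\sum_{r,i}\gamma_{ri}Y_{ri}+\sum_{j,p}\phi_{jp}\int_{(p-1)U/M}^{pU/M}H_j(X,\theta)\,d\theta.$$

A vertex $(X,Y)$ of $\mathcal Q$ that minimizes $\Lambda$ therefore satisfies $\Psi(X,Y)\le\Psi(x,y)+\varepsilon U/4$.

**Step 4: Whole ships.** Fix this vertex. Constraints (7) now describe a transportation problem with integer supplies and demands. By (11), it has a fractional solution of total cost $\Psi(X,Y)$, so it has an integral solution that costs no more.

Distribute the ships reserved in each band among the templates. Give each route with a template the schedule that attains $\gamma_{ri}$. Actual factors do not exceed their band endpoints, so the result is a solution of [M2] of cost at most $\Psi(X,Y)$. □

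### EC.6. Proof of Theorem 1

The route charges are constant and can be ignored.

Consider a complete path of the dynamic program. Each route is stored exactly once, when it is first reached and before any position of its chosen schedule has been passed. It stays in memory until every position at which it needs ships has been passed. It therefore receives composition $q_r$ at the correct cost. The pointers prevent a ship from being used twice. Hence every complete path gives a solution of equal cost.

Conversely, take the solution and fronts of Proposition 2. Within each technology, permute the deployed ships so that ships earlier in the list occupy earlier schedule positions. Larger factors then meet smaller burdens, so the cost does not increase by the rearrangement inequality. Schedules and compositions are unchanged, and so are the open routes. Following the fronts gives a path that produces this solution, and its memory after each transition is exactly the set of open routes. The cheapest path is therefore optimal.

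The state graph is acyclic and has at most

$$(P+1)^J(|S|+1)^J\big(1+P(\Delta+1)^J\big)^{JB}$$

states. Each state has at most $JP(\Delta+1)^J(|S|+1)^\Delta$ transitions. These numbers are polynomial for fixed $J$ and $\Delta$. Proposition 1 gives the assertion for [M1]. □

### EC.7. Proof of Theorem 2

Propositions 1, 4 and 5 contribute errors of at most $\varepsilon U/4$, $\varepsilon U/2$ and $\varepsilon U/4$, respectively.

Since $K=O(J^2\Delta/\varepsilon)$, the number of lists is at most

$$(K+1)\big(J\lceil4K/\varepsilon\rceil+1\big)^{\Delta K}=(2J\Delta/\varepsilon)^{O(J^2\Delta^2/\varepsilon)}.$$

A mixed-integer linear program with $p$ integer variables is solvable in time $p^{O(p)}$ times a polynomial in its length (Lenstra 1983, Kannan 1987; see also Jansen 2010). Here $p\le J\Delta M=O(J^2\Delta^3/\varepsilon)$, and there are $\langle I\rangle^{O(\Delta)}$ options. The time bound follows. □

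### EC.8. Proof of Theorem 3

We use formulas whose clauses have at most three literals and in which every literal occurs in at most two clauses. Their satisfiability is NP-hard (Tovey 1984, after eliminating variables that occur with only one sign).

**A graph for the formula.** Create a node for every literal and every clause. Join the two literals of each variable by an edge with size 5 at both ends. Join each clause to its literals. At a literal, these edges have distinct sizes from $\{2,3\}$. At a clause, they have distinct sizes from $\{2,3,5\}$. A literal has capacity 5, and a clause has capacity one less than the sum of its sizes. Let $m$ be the total number of nodes and edges.

Below, each edge is subdivided into a path of *links*, and all nodes receive distinct positive *levels*. A link has some size $n$ at its higher end and size $n+1$ at its lower end. The sizes at original nodes are as specified above. A new node has capacity equal to the larger of its two sizes.

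A node of level $y$ and capacity $Q$ becomes $Q$ ships with fixed cost $4y$ and fuel factor $y^{-4}$. Each link becomes a route. A route *conforms* if it uses exactly $n$ ships, all from its higher end, or exactly $n+1$ ships, all from its lower end.

**Claim.** *If the formula is satisfiable, all routes can conform. If a deployment has $\beta$ nonconforming routes, some truth assignment violates at most $4\beta$ clauses.*

Given a satisfying assignment, direct each variable edge to its false literal. Direct one edge of each clause to a true literal, and the others to the clause. Serve each link from the node at its head. All capacities are respected.

Conversely, call an original edge good if all its links conform. A new node cannot serve both of its links, and a path has one more link than new nodes. Thus a good edge has an end link served by the original node at that end. Direct the edge to such a node.

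Make the head of every good variable edge false, and set the other variables arbitrarily. Consider a clause whose edges, and whose variables' edges, are all good. Its capacity forces one of its edges to point to a literal. That literal cannot also receive its variable edge, so it is true. An edge that is not good affects at most four clauses. This proves the claim.

**Costs.** Measure time in weeks. Use one technology with fuel price 1, no ECAs and no carbon costs. A route has two equal legs of total length $D$. In both constructions below, $D$ is bounded and every positive sailing time $p-T_r$, for integer $p$, is at least $1/55$. We take $V^{\max}$ to be a constant that never binds. Levels lie in $[1/2,5]$, so $U$ can also be taken constant.

With $p>T_r$ ships, constant speed is optimal and gives burden $u(p)^5$, where

$$u(p)^5=\frac{D^3}{p(p-T_r)^2}.$$

The identity $w^5-5w+4=(w-1)^2(w^3+2w^2+3w+4)$, with $w=u/y$, shows that a ship of level $y$ costs

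$$4y+u^5/y^4\ \ge\ 5u+4(u-y)^2/y.\tag{13}$$

Its cost is exactly $5u$ when $u=y$.

**Part (i): The routes.** Every link will join levels $y$ and $ny/(n+1)$, with $n\in\{1,2,4,6\}$. For such a link, set

$$T_r=\frac{n(n+1)}{2n+1},\qquad D^3=\frac{(ny)^5}{(2n+1)^2}.$$

Substitution gives

$$p\,u(p)=ny\Big(1-\frac{(p-n)(p-n-1)}{p^2}\Big)^{-2/5}.$$

Thus $u(n)$ and $u(n+1)$ are the levels of the two ends. For every other feasible $p$, the fraction inside the parentheses is at least $1/32$, so $p\,u(p)>1.01\,ny$.

By (13), a conforming route sailed at constant speed costs exactly $5ny$. If distinct levels differ by at least $\delta\le1$, a nonconforming route costs at least $5ny+\Omega(\delta^2)$.

**Part (i): The levels.** Number the original nodes and edges from 1, and place node $v$ at $(3v,0,0)\in\mathbb Z^3$. Assign to its edge ends of sizes 2, 3 and 5 the columns $x=3v-1$, $3v+1$ and $3v$, respectively.

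Draw edge $e$, with columns $x$ and $x'$, along grid lines through

$$(3v,0,0),\ (x,0,0),\ (x,e,0),\ (x,e,1),\ (x',e,1),\ (x',e,0),\ (x',0,0),\ (3v',0,0).$$

Each column belongs to one edge end, and each row of the upper plane belongs to one edge. The paths are therefore internally disjoint, and all coordinates are $O(m)$.

For $z\in\mathbb Z^3$, let $y(z)$ be the unique number in $[1,2)$ of the form

$$2^k(3/2)^{z_1}(5/4)^{z_2}(7/6)^{z_3},\qquad k\in\mathbb Z.$$

Give an original node at $z$ the level $y(z)$.

Consider a unit step of a path between $z$ and $z'$, where $z$ is the original node if the step contains one. Replace it by a link with $n=2$, $4$ or $6$, according to whether the first, second or third coordinate changes. One end has level $y(z)$. The other has that level multiplied by $(n+1)/n$ if the coordinate increases from $z$ to $z'$, and divided by $(n+1)/n$ otherwise. This second level belongs to $\{y(z')/2,\,y(z'),\,2y(z')\}$.

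At each inner grid point, identify the two link ends if their levels agree. Otherwise join them by one or two links with $n=1$, which double or halve the level.

At an original node, the three possible first steps give sizes 2, 3 and 5, as required. By unique factorization, levels attached to different grid points are distinct.

The logarithm of the ratio of two distinct levels is a nonzero integer combination of $\log2,\log3,\log5,\log7$ with coefficients $O(m)$. Baker (1975, Theorem 3.1) shows that such a combination, with coefficients at most $H\ge2$ in absolute value, has absolute value at least $H^{-C}$ for a constant $C$. Hence $\delta\ge m^{-O(1)}$.

**Part (i): The conclusion.** Let $W$ be the sum of $5ny$ over all links. A satisfiable formula gives optimal cost $W$. An unsatisfiable formula gives either an infeasible instance, which is easily recognized, or optimal cost at least $W+m^{-O(1)}$.

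Changing the distances, factors and fixed costs by relative amounts at most $\xi$ changes the cost of each deployment by a factor $1\pm O(\xi)$. Since $W$ is polynomially bounded, these data can be rounded to a common polynomially bounded denominator while preserving half of the gap. This proves strong NP-hardness. An inverse-polynomial $\varepsilon$ distinguishes the two cases, which proves the second assertion.

Conforming routes have at most seven ships, and the lower bounds hold for every size. The bound $\Delta$ may therefore be imposed or omitted.

**Part (ii).** We use the following consequence of Dinur (2007) and Papadimitriou and Yannakakis (1991). There is a constant $\gamma_0>0$ and a polynomial-time reduction from 3-SAT with $m_0$ clauses to 3-SAT with $m_0(\log m_0)^{O(1)}$ clauses and boundedly many occurrences per variable. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fraction $\gamma_0$ of the output clauses.

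Replace the occurrences of each variable by separate copies joined by a cycle of implications. Every literal then occurs at most twice, and the size and gap change only by constant factors. Build the graph above, so that $m=m_0(\log m_0)^{O(1)}$.

Subdivide every edge once. Give the original nodes distinct levels in $[4,5]$ and the new nodes distinct levels in $[1,2]$, all multiples of $1/m$. For a link with higher level $y$, lower level $y'$ and size $n\in\{2,3,5\}$ at the higher end, define $x>0$ by

$$(1+1/x)^2=\frac n{n+1}\Big(\frac y{y'}\Big)^5.$$

Then $1/55<x<1$. Put $T_r=n-x$ and $D^3=nx^2y^5$, so that $u(n)=y$ and $u(n+1)=y'$. Set

$$\kappa_{rn}=200-5ny,\qquad\kappa_{r,n+1}=200-5(n+1)y',$$

and let the charge for every other size be 201.

By (13), a conforming route sailed at constant speed costs 200, and a nonconforming route costs at least $200+4/(5m^2)$. By the claim, the optimum is $200|R|$ in the satisfiable case. In the unsatisfiable case, every feasible deployment has $\Omega(m)$ nonconforming routes and costs at least $200|R|+\Omega(1/m)$. Rounding the data, including the port times, to sufficiently fine inverse-polynomial precision preserves this gap.

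For a small constant $c>0$, error $\varepsilon U$ with $\varepsilon=c/m$ distinguishes the cases. An algorithm with the stated running time would decide 3-SAT in time $2^{O(m^{1-\zeta})}=2^{o(m_0)}$, contradicting ETH.

**Part (iii).** Use the graph without subdivision, and make every node a technology. A literal has two ships, and a clause has one ship fewer than its number of literals. All factors are 1, and all fixed costs are 0.

Each edge is a route with two legs of unit length and total sailing time 1. Its prescribed size is 2 for a variable edge and 1 otherwise. Take $V^{\max}=3$, no ECAs and fuel price 1. Choose carbon costs so that the total prices on the two legs are $(1,8)$ for the technology at one end of the edge, $(8,1)$ for that at the other end, and $(100,100)$ for all others.

A route whose ships have average prices $(p_1,p_2)$ costs at least

$$\min_{0<t<1}\Big(\frac{p_1}{t^2}+\frac{p_2}{(1-t)^2}\Big)=\big(p_1^{1/3}+p_2^{1/3}\big)^3.$$

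Its minimum cost is 27 if all its ships come from one end, and at least 36 otherwise. Total cost $27|R|$ is therefore attainable exactly when every route can be served wholly from one of its ends.

In such a deployment, each variable route exhausts one literal, and each clause needs a ship from a literal that is not exhausted. This is possible exactly when the formula is satisfiable. □
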